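# SIEVE: On Limiting Range-Query Discounts in Gaussian Process Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian process data market can sell the posterior means at $k$ locations, or the probability that the field at those locations lies in a box. The ARETE mechanism prices one such range query at $1/(2k)$ of the means, because $2k$ range queries determine them. We show that the true exchange rate depends on the number $b$ of binary digits with which probabilities are reported. Suppose that $b$ is large, $k\ge b^3$, and posterior correlations are bounded away from one. Suppose also that each mean is within $b^{1/4}$ posterior standard deviations of its prior value. Then our adaptive strategy, SIEVE, recovers every mean to within $1/b$ posterior standard deviations from $k/b^{1-o(1)}$ range queries, and at least $k/b$ are necessary. For regular Gaussian priors, allowing a factor $1+2/b^2$ in mean squared error, the smallest discount factor at which range queries do not undercut the means is $b^{1-o(1)}/k$.

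**Index Terms**—Data Marketplace, Arbitrage, Range Query, Gaussian Process, Adaptive Measurement.

## 1 Introduction

A vendor of sensed data often sells answers computed from a statistical model in place of raw readings. In the market of Zheng et al. [1], a *multi-data query* returns the posterior means of a Gaussian process at $k$ locations. A *range query* returns the posterior probability of a box over the same locations. The second product is a single number, so it is sold at a discount. Their mechanism ARETE uses the discount factor $1/(2k)$, and its arbitrage analysis rests on a bundle of $2k$ range queries that reveals the means [1, Section 4.2 and Theorem 8].

That bundle is not the cheapest one, since one half-line query per location already suffices. It is tempting to conclude that the right factor is $1/k$. There are $k$ real unknowns, and each answer is one smooth equation in them. Indeed, fewer than $k$ range queries fixed in advance give no worst-case information about some coordinate. The same is true of adaptive linear queries [5].

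We show that this conclusion is wrong. To do so, we have to overcome three obstacles.

The first is that the unknowns are real. Several integers can be packed into the digits of one number, but the low digits of one real unknown hide the high digits of the next. The consumer must round each unknown before she knows it.

The second is that a range query is smooth. An approximate rounding function needs high degree, whereas a query offers only two endpoints per location. Building it term by term costs more queries than it saves.

The third is that every continuous approximation of rounding has a transition zone, and one unknown inside that zone can spoil an entire answer.

Our contributions are as follows. Throughout, answers have $b$ binary digits, $b$ is large, $k\ge b^3$, and posterior correlations are bounded away from one.

- First, we design a deterministic adaptive strategy, SIEVE. If the normalized means are bounded by $b^{1/4}$, it finds each of them to within $1/b$ using $(k/b)2^{O(\sqrt{\log b})}$ range queries. At least $k/b$ are necessary (Theorems 1 and 2). We know of no earlier strategy that uses $o(k)$ range queries.
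- Second, for the regular Gaussian priors of Section 2, and with a tolerance of $1+2/b^2$ in mean squared error, we determine the smallest safe discount factor to be $b^{1-o(1)}/k$ (Theorem 3). At ARETE's factor, the consumer pays a fraction $b^{-1+o(1)}$ of the list price.
- Finally, for the same priors, a fixed bundle of $O(k\log^6 b/\sqrt b)$ range queries attains the mean squared error of the multi-data query up to a factor $1+o(1)$ (Theorem 4).

These results are asymptotic in $b$ and their constants are large. We do not claim a practical attack at ordinary floating-point precision.

Section 2 gives the model, and Section 3 presents SIEVE. Section 4 derives the discount, and Section 5 treats fixed bundles. Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

In this section, we describe the market and define the exchange rate. We write $\log$ for $\log_2$, $\varphi$ for the standard normal density, and $\bar\Phi$ for its upper tail. The sum of the absolute coefficients of a polynomial $F$ is $\|F\|_1$.

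### 2.1 System Model

**Data Commodity:** Let $X=(X_1,\dots,X_k)$ be the field at the queried locations, with its prior mean subtracted. A *version* is a fixed set of data providers. Given their readings, $X$ has law $N(\mu,\Sigma)$. The matrix $\Sigma$ is public, and the multi-data query returns $\mu$. We put
$$\sigma_i^2=\Sigma_{ii}>0,\qquad Z_i=X_i/\sigma_i,\qquad t_i=\mu_i/\sigma_i .$$
Given the readings, $Z_i$ has law $N(t_i,1)$.

**Range Query:** The consumer names a box, and receives its posterior probability rounded to the nearest multiple of $2^{-b}$. Our strategies use only
$$P(a)=\Pr[Z_i\le a_i\text{ for all }i\mid\text{readings}],\qquad a_i\in\mathbb R\cup\{\infty\}.$$
Our lower bounds allow all boxes.

**Data Accuracy:** As in [1], the accuracy of the version is $\bar\sigma^2=\frac1k\sum_i\sigma_i^2$. The accuracy of an estimate $\hat\mu$ computed from range answers is its mean squared error under the prior. Since $X-\mu$ is centered and independent of $\mu$, this equals
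$$\tfrac1k\mathbf E\|X-\hat\mu\|_2^2=\bar\sigma^2+\tfrac1k\mathbf E\|\mu-\hat\mu\|_2^2. \tag{1}$$

**Regular Versions:** Fix constants $\rho\in[0,1)$ and $v,V>0$. A version is *regular* if:

- (A1) $\Sigma_{ij}\le\rho\sigma_i\sigma_j$ for all $i\ne j$;
- (A2) the prior variance of every $t_i$ is at most $V$;
- (A3) $\det(\operatorname{Cov}\mu)^{1/k}\ge v\bar\sigma^2$.

Condition (A3) says that the commodity has $k$ real degrees of freedom. Only the lower bound in Theorem 3 uses it.

For an example, take the planar kernel $e^{-\|y-y'\|^2/2}$ and $k$ points of a square grid, each with one provider at distance one. As the grid spacing grows, $\operatorname{Cov}\mu\to e^{-1}I$ and $\Sigma\to(1-e^{-1})I$ in operator norm, uniformly in $k$. Hence one fixed spacing gives regular versions for all $k$.

Implicit constants may depend on $\rho,v,V$. All $o(\cdot)$ terms refer to $b\to\infty$ and are uniform in $k$.

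### 2.2 Problem Formulation

Finitely many rounded answers cannot determine a real vector, so some tolerance is unavoidable.

**Definition 1** (Exchange Rate). *The exchange rate $Q$ of a version is the least $q$ such that some adaptive, possibly randomized strategy attains accuracy at most $(1+2/b^2)\bar\sigma^2$ with at most $q$ range queries to that version.*

**Definition 2** (Safe Discount). *Suppose that a range query costs $d$ times the multi-data query on the same version. The discount factor $d$ is safe if $dQ\ge1$.*

Safety concerns this one substitution, which is the one that the range-query discount of [1] is meant to prevent.

## 3 Recovering the Means from Range Queries

In this section, we construct SIEVE. We assume only (A1) and $|t_i|\le R$, where $1\le R\le b^{1/4}$. Answers may have arbitrary errors of size at most $2^{-b}$. We use the parameters
$$\Lambda=\sqrt b,\qquad \alpha=\frac{1-\rho}{12},\qquad M=\Big\lfloor\frac{\alpha b}{10\ln b}\Big\rfloor,\qquad h=\frac1{4M},$$
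and a prime $p$ with $4M<p<8M$.

### 3.1 Design Rationale

When all thresholds are far in the tail, correlations become negligible. Two nearby queries then measure a weighted sum with one exponential term per location. A polynomial of degree $M$ needs about $M$ such terms per location.

To avoid paying for each term, we arrange blocks of locations as the points of a finite plane. Queries along lines serve many blocks at once, and one further measurement per block cancels the interference. A sum of high-degree polynomials then costs four range queries on average.

We use these polynomials as step functions. To keep the unknowns out of a transition zone, we list the few unknowns inside it and set them aside. Listing them needs two narrower empty zones, which we create recursively. A narrower zone yields fewer reliable digits per answer, but there are also fewer unknowns to list, and the two effects nearly balance.

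### 3.2 Polynomial Probes

Let $\psi(t)=e^{\Lambda t-t^2/2}$.

**Lemma 1.** *Let $A$ be a set of at most $b^3$ coordinates. For $i\in A$, choose $r_i\in[0,1]$ and $w_i\in[-1,1]$. Two range queries, depending only on these choices, determine*
$$\sum_{i\in A}w_i\,\psi(t_i)e^{r_it_i} \tag{2}$$
*up to an error $e^{-\alpha b+o(b)}$.*

*Proof.* Put $\theta=e^{-\alpha b}$. For $i\in A$, let
$$a_i=\Lambda+r_i,\qquad a_i'=a_i-\theta w_i\frac{\varphi(\Lambda+1)}{\varphi(a_i)},$$
so that $|a_i-a_i'|\le\theta$. All other thresholds are $\infty$. We buy $P(a)$ and $P(a')$.

Every finite threshold exceeds the corresponding $t_i$ by at least $\Lambda-R-1=(1-o(1))\sqrt b$. By (A1), $Z_i+Z_j$ has variance at most $2+2\rho$. Thus two given coordinates both exceed their thresholds with probability at most $e^{-b/(1+\rho)+o(b)}$. The Bonferroni inequalities give
$$\Big|1-P(a)-\sum_{i\in A}\bar\Phi(a_i-t_i)\Big|\le e^{-b/(1+\rho)+o(b)},$$
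and the same holds for $a'$.

By Taylor's theorem, $\bar\Phi(a_i'-t_i)-\bar\Phi(a_i-t_i)$ is within $\theta^2e^{-b/2+o(b)}$ of
$$(a_i-a_i')\varphi(a_i-t_i)=\theta\,\varphi(\Lambda+1)\,w_i\psi(t_i)e^{r_it_i}.$$
We divide the difference of the two answers by $\theta\varphi(\Lambda+1)=\theta e^{-b/2+o(b)}$. The result differs from (2) by at most
$$e^{o(b)}\Big(\theta+\theta^{-1}e^{b/2-b/(1+\rho)}+\theta^{-1}e^{b/2}2^{-b}\Big).$$
Both $\frac1{1+\rho}-\frac12$ and $\ln2-\frac12$ are at least $2\alpha$, which proves the lemma. ∎

We now change variables to
$$x_i=\frac{e^{ht_i}-1}{2hR}\in[-1,1],\qquad\text{with inverse}\qquad t(x)=\frac{\ln(1+2hRx)}{h}.$$
For large $b$ we have $hR\le1/8$. Hence $t(x)$ is analytic near the complex disc $|x|\le2$ and satisfies $|t(x)|\le8R$ on that disc. It is also $4R$-Lipschitz on $[-1,1]$.

A *block* is a set of at most $M$ coordinates. A *probe* of a block chooses real polynomials $F_i$ with $\deg F_i\le M$ and $\|F_i\|_1\le2^M$. It returns $\sum_iF_i(x_i)$ up to an error $2^{-M}$.

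**Lemma 2.** *Given $p^2$ disjoint blocks, we can perform one probe of every block with $4p^2$ range queries in total. The queries depend only on the chosen polynomials, and they constrain only coordinates in these blocks.*

*Proof.* We first expand each polynomial into terms of the form (2). The function $H(x)=1/\psi(t(x))$ satisfies
$$|H(x)|\le e^{8\Lambda R+32R^2}=2^{o(M)}\qquad(|x|\le2).$$
Let $\tilde H$ be its Taylor polynomial of degree $3M$. By Cauchy's estimates, $\|\tilde H\|_1\le2^{o(M)}$ and $|H-\tilde H|\le2^{-3M+o(M)}$ on $[-1,1]$. Since $\psi(t_i)\le2^{o(M)}$, we get
$$\big|F_i(x_i)-\psi(t_i)(F_i\tilde H)(x_i)\big|\le2^{-2M+o(M)}. \tag{3}$$

The polynomial $F_i\tilde H$ has degree at most $4M$. As a polynomial in $e^{ht_i}$, the variable $x_i$ has coefficient norm $1/(hR)\le4M$. Therefore
$$(F_i\tilde H)(x_i)=\sum_{j=0}^{4M}c_{ij}e^{jht_i},\qquad |c_{ij}|\le W:=2^{2M}(4M)^{4M}\le e^{0.4\alpha b+o(b)}.$$

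Index the blocks by the points $\beta\in\mathbb F_p^2$, and put
$$z_{\beta,j}=\sum_{i\in\beta}c_{ij}\psi(t_i)e^{jht_i}.$$
We need $\sum_jz_{\beta,j}$ for every $\beta$. Let $\ell_j(\beta)$ be the line of slope $j$ through $\beta$. The slopes $0,\dots,4M$ are distinct modulo $p$. We measure two kinds of sums.

▷ For each $j$ and each line $\ell$ of slope $j$, we measure $S_\ell=\sum_{\beta\in\ell}z_{\beta,j}$.

▷ For each point $\beta$, we measure $T_\beta=\sum_j\sum_{\beta'\in\ell_j(\beta)\setminus\{\beta\}}z_{\beta',j}$.

Two points lie on exactly one line, so each block occurs in $T_\beta$ with at most one value of $j$. The blocks contain at most $64M^3\le b^3$ coordinates. Hence every measured sum is $W$ times a sum of the form (2). There are at most $2p^2$ such sums, and Lemma 1 obtains them with $4p^2$ queries.

Finally,
$$\sum_jz_{\beta,j}=\sum_jS_{\ell_j(\beta)}-T_\beta .$$
By (3) and Lemma 1, the total error for a block is at most
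$$M2^{-2M+o(M)}+(4M+2)We^{-\alpha b+o(b)}\le2^{-M}. \qquad ∎$$

### 3.3 Halving All Intervals

In this subsection, the unknowns are $u_1,\dots,u_n\in[0,1]$. A *$D$-probe* chooses polynomials $G_i$ of degree at most $D$ with $|G_i|\le1$ on $[0,1]$. It returns $\sum_iG_i(u_i)$ up to an error $2^{-D}$.

We need a standard approximation of an indicator function. The proof follows the amplification argument in [8].

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<g\le1$ satisfy $c_0Dg\ge1$, and put $\varepsilon(g)=2^{-c_0Dg}$. For every interval $[y,z]$, some polynomial $G:[0,1]\to[0,1]$ of degree at most $D$ is at least $1-\varepsilon(g)$ on $[y,z]$ and at most $\varepsilon(g)$ outside $(y-g,z+g)$.*

*Proof.* Consider the trapezoid that equals one on $[y,z]$ and zero outside $(y-g,z+g)$. It is $(1/g)$-Lipschitz. By Jackson's theorem, a polynomial of degree at most $C_1/g$ approximates it within $1/10$ on $[0,1]$, for an absolute constant $C_1\ge1$. After an affine change, this polynomial takes values in $[0,1]$. It is at least $5/6$ on $[y,z]$ and at most $1/6$ outside $(y-g,z+g)$.

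Compose it with the polynomial $w\mapsto\Pr[\mathrm{Bin}(r,w)\ge r/2]$, where $r=\lceil4c_0Dg\rceil$. Hoeffding's inequality bounds the error by $e^{-2r/9}\le\varepsilon(g)$. The degree is at most $5C_1c_0D$, so $c_0=1/(5C_1)$ works. ∎

We call $G$ the *plateau of $[y,z]$ with margin $g$*. Note that $2^{-D}\le\varepsilon(g)$.

For large $D$, let $L$ be the largest integer with
$$36L^2\,9^L\,2^{L^2}\le c_0D .$$
Put $\Gamma=2^L$, $\nu=\Gamma^L$ and $n=\nu-1$. Then $L\le\sqrt{\log D}$, and the maximality of $L$ gives
$$D\,2^{-O(\sqrt{\log D})}\le n\le D. \tag{4}$$
Define the lengths
$$\lambda_\ell=\tfrac12(9\Gamma)^{\ell-L}\quad(0\le\ell\le L),\qquad g_\ell=\lambda_{\ell-1}/3\quad(1\le\ell\le L).$$
The choice of $L$ ensures
$$c_0Dg_\ell\ge6L^2\Gamma^{\ell-1}. \tag{5}$$

Each unknown is either *active* or *set aside*. Unknowns that are set aside receive the zero polynomial in every probe.

**Lemma 4** (Listing). *Suppose that $[y,z]$ contains fewer than $\Gamma^\ell$ active unknowns, and that $(y-g_\ell,y)$ and $(z,z+g_\ell)$ contain none. Then $\Gamma$ $D$-probes identify the set $A$ of indices of the active unknowns in $[y,z]$.*

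*Proof.* Choose a prime $p'$ with $n<p'\le2\nu$, and let $B=2\nu^2$. Define
$$N_r=\sum_{i\in A}(i^r\bmod p'),\qquad 0\le r<\Gamma^\ell .$$
These are integers in $[0,B)$. We have $N_0=|A|<p'$. Newton's identities over $\mathbb F_{p'}$ recover $\prod_{i\in A}(w-i)$ from $N_1,\dots,N_{|A|}$, so these integers determine $A$.

One probe reads $m=\Gamma^{\ell-1}$ consecutive values $N_{r_0},\dots,N_{r_0+m-1}$, as follows. Let $G$ be the plateau of $[y,z]$ with margin $g_\ell$. For active $i$, use
$$G_i=G\cdot B^{-m}\sum_{r=0}^{m-1}(i^{r_0+r}\bmod p')B^r .$$
The multiplier of $G$ lies in $[0,1]$. On every active unknown, $G$ is within $\varepsilon(g_\ell)$ of the indicator of $[y,z]$. Hence $B^m$ times the outcome differs from the integer $\sum_rN_{r_0+r}B^r$ by at most
$$B^m\nu\,\varepsilon(g_\ell)\le2^{3L^2m+L^2-6L^2m}\le1/4,$$
where we used (5). We round and read off the base-$B$ digits. Repeating this $\Gamma$ times gives all the $N_r$. ∎

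Algorithm 1 creates the empty margins that Lemma 4 needs. We write $I^\circ$ for the closed middle third of an interval $I$.

**Algorithm 1: Clear$(I,\ell)$**

*Input:* A closed interval $I\subseteq[0,1]$ of length $\lambda_\ell$ that contains fewer than $\Gamma^\ell$ active unknowns.

1. If $\ell=0$, return.
2. For each of the two outer thirds of $I$:
   - (a) Divide it into $\Gamma$ equal intervals $K$.
   - (b) For each $K$, make one probe in which all active unknowns use the plateau of $K^\circ$ with margin $\lambda_{\ell-1}$.
   - (c) Choose the $K$ with the smallest outcome, and call Clear$(K^\circ,\ell-1)$. Call $(K^\circ)^\circ$ a *gap*.
3. Use Lemma 4 to list the active unknowns between the two gaps, and set them aside.

**Lemma 5.** *Clear$(I,\ell)$ sets aside only unknowns in $I$, leaves no active unknown in $I^\circ$, and uses at most $3\Gamma2^\ell$ $D$-probes.*

*Proof.* We use induction on $\ell$. For $\ell=0$, the interval contains no active unknown.

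Let $\ell\ge1$. Each $K$ has length $3\lambda_{\ell-1}$. By (5), $\nu\varepsilon(\lambda_{\ell-1})\le1/4$. The outcome for $K$ is therefore at least the number of active unknowns in $K^\circ$, minus $1/4$. It is at most the number in the interior of $K$, plus $1/4$.

Some $K$ has at most $\Gamma^{\ell-1}-1$ active unknowns in its interior. Thus the chosen $K^\circ$ contains at most $\Gamma^{\ell-1}-1/2$ of them, and the recursive call is valid.

After Step 2, both gaps are empty and have length $g_\ell$. The interval between them contains $I^\circ$ and lies in $I$. Hence Lemma 4 applies, and Step 3 empties $I^\circ$. The number of probes satisfies $T(0)=0$ and $T(\ell)\le2T(\ell-1)+3\Gamma$, which gives the stated bound. ∎

**Lemma 6** (Halving). *With at most $4^{L+1}$ $D$-probes, we can assign to each of $n$ unknowns an interval of length $1/2$ in $[0,1]$ that contains it.*

*Proof.* Start with all unknowns active, and call Clear$([1/4,3/4],L)$. The unknowns set aside lie in $[1/4,3/4]$, and no active unknown lies in $[5/12,7/12]$. Lemma 4 with $\ell=L$ then lists the active unknowns in $[0,5/12]$. We assign $[0,1/2]$ to them and $[1/2,1]$ to the other active unknowns. The total number of probes is at most $3\cdot4^L+2^L$. ∎

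### 3.4 Analysis

We can now assemble SIEVE.

**Theorem 1.** *Assume (A1). Let $b$ be sufficiently large, $k\ge b^3$, and let $s$ be an integer with $\log b\le s\le\sqrt b$. There is a deterministic adaptive strategy that uses at most*
$$\frac{k s^2}{b}\,2^{O(\sqrt{\log b})}$$
*range queries and returns $\hat t$ with $\|\hat t-t\|_\infty\le2^{-s}$, whenever $\|t\|_\infty\le b^{1/4}$. The answers may have arbitrary errors of size at most $2^{-b}$.*

*Proof.* Take $R=b^{1/4}$ and $D=\lfloor M/(3s)\rfloor$, and define $L$ and $n$ as in Section 3.3. Divide the coordinates into blocks of at most $n$, and the blocks into batches of $p^2$. The last batch may be incomplete. Since $np^2\le b^3\le k$, there are at most $2k/(np^2)$ batches.

For each $x_i$ we maintain an interval that contains it, starting with $[-1,1]$. In each stage we rescale this interval to $[0,1]$ and halve it by Lemma 6. After $2s+1$ stages, its length is $4^{-s}$.

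We check that each $D$-probe is a valid probe. Let $G$ have degree at most $D$, with $|G|\le1$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis $T_j(2u-1)$ have absolute value at most 2. Also $\|T_j(2u-1)\|_1=T_j(3)\le6^j$. Thus $\|G\|_1\le3\cdot6^D$. The rescaling map of an interval in $[-1,1]$ of length at least $4^{-s}$ has coefficient norm at most $2\cdot4^s$. The resulting polynomial in $x_i$ therefore has norm at most
$$3(12\cdot4^s)^D\le2^{3sD}\le2^M .$$
The probe error $2^{-M}$ is also at most $2^{-D}$.

We run the blocks of a batch in parallel, using Lemma 2 for each round of probes. The total number of range queries is at most
$$\frac{2k}{np^2}\cdot(2s+1)\cdot4^{L+1}\cdot4p^2=O\Big(\frac{ks\,4^L}{n}\Big).$$
Since $D=\Theta(b/(s\log b))$, the stated bound follows from (4).

Finally, we apply $t(\cdot)$ to a point of each final interval and clip the result to $[-R,R]$. The error is at most $4R\cdot4^{-s}\le2^{-s}$. ∎

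If some $|t_i|$ exceeds $R$, we resolve any failed decoding arbitrarily. The query bound still holds, and only the batch containing $i$ is affected.

The consumer does not need unlimited precision either. Rounding her thresholds to multiples of $2^{-2b}$ changes each probability by at most $b^32^{-2b}$. Together with the vendor's rounding, this stays within the allowed error.

A counting argument shows that Theorem 1 is optimal up to a factor $b^{o(1)}$ whenever $s=b^{o(1)}$.

**Theorem 2.** *Every deterministic strategy that guarantees $\|\hat t-t\|_\infty\le2^{-s}$ on $[-1,1]^k$ from rounded answers uses at least $ks/(b+1)$ queries in the worst case.*

*Proof.* A strategy with $q$ queries has at most $2^{q(b+1)}$ possible outputs. The cubes of radius $2^{-s}$ around them must cover $[-1,1]^k$. Comparing volumes gives $2^{q(b+1)}\ge2^{sk}$. ∎

Exact answers are at least as good as answers with $b=\lfloor k^{1/3}\rfloor$ digits. Taking $s=\lceil\log b\rceil$ gives the following.

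**Corollary 1.** *Assume (A1), exact answers, and $\|t\|_\infty\le\lfloor k^{1/3}\rfloor^{1/4}$. As $k\to\infty$, $k^{2/3+o(1)}$ adaptive range queries determine every $t_i$ to within $O(k^{-1/3})$.*

## 4 The Smallest Safe Discount

In this section, we return to the Gaussian prior and the accuracy measure of the market.

**Theorem 3.** *For every regular version, all sufficiently large $b$, and $k\ge b^3$,*
$$\frac kb\le Q\le\frac kb\,2^{O(\sqrt{\log b})}.$$
*Consequently, the discount factor $b/k$ is safe, and every safe factor is at least $(b/k)\,2^{-O(\sqrt{\log b})}$.*

*Proof.* ▷ For the upper bound, run SIEVE with $s=\lceil\log b\rceil$ and put $\hat\mu_i=\sigma_i\hat t_i$. Let $\mathcal F_i$ be the event that some coordinate in the batch of $i$ lies outside $[-R,R]$. By (A2),
$$\Pr[\mathcal F_i]\le2b^3e^{-R^2/(2V)} .$$
Outside $\mathcal F_i$ we have $|\hat t_i-t_i|\le1/b$. Since $|\hat t_i|\le R$ always holds, the Cauchy–Schwarz inequality gives
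$$\mathbf E\big[(\hat t_i-t_i)^2\mathbf 1_{\mathcal F_i}\big]\le O(R^2)\sqrt{\Pr[\mathcal F_i]}=o(b^{-2}). \tag{6}$$
Hence $\mathbf E(\hat\mu_i-\mu_i)^2\le2\sigma_i^2/b^2$, and (1) gives the required accuracy.

▷ For the lower bound, consider any strategy with $q$ queries, and put $\Delta=\frac1k\mathbf E\|\mu-\hat\mu\|_2^2$. Given the strategy's random choices, its answers carry at most $q(b+1)$ bits. Gaussians maximize entropy for a given second moment, so
$$q(b+1)\ge I(\mu;\hat\mu)\ge\frac k2\log\frac{\det(\operatorname{Cov}\mu)^{1/k}}{\Delta}.$$
This is the Shannon lower bound [11]. By (1), the target accuracy requires $\Delta\le2\bar\sigma^2/b^2$. Then (A3) gives
$$q\ge\frac{k\log(vb^2/2)}{2(b+1)}\ge\frac kb$$
for large $b$. ∎

At ARETE's factor $1/(2k)$, SIEVE costs a fraction $b^{-1+o(1)}$ of the multi-data price. No discount factor of order $1/k$ is safe for all $b$. For a vendor who keeps a common factor $d$ for all range queries, the safe choice grows almost linearly with the number of digits she reports.

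The tolerance in Definition 1 can be removed under a mild condition on prices. Suppose that relaxing the accuracy requirement by a factor $1+2/b^2$ lowers the multi-data price by at most a constant factor. SIEVE meets the relaxed requirement in full. Hence strict arbitrage-freeness also forces $d\ge b^{1-o(1)}/k$.

## 5 Adaptation to Fixed Bundles

A vendor might try to stop SIEVE by requiring all range queries to be ordered at once. This does protect her in the worst case. The exact answers to $q<k$ fixed queries form a continuous map from the boundary of $[-R,R]^k$ to $\mathbb R^q$. By the Borsuk–Ulam theorem, some $t$ with $\|t\|_\infty=R$ gives the same answers as $-t$. However, the market measures accuracy on average, and there the protection fails.

**Theorem 4.** *Assume (A1) and (A2). For all sufficiently large $b$ and $k\ge b^3$, some fixed bundle of $O(k\log^6b/\sqrt b)$ range queries attains accuracy $(1+O(\log^{-2}b))\bar\sigma^2$.*

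*Proof.* Take
$$R=\log b,\qquad D=\Big\lfloor\frac{M}{3\lceil\log b\rceil}\Big\rfloor,\qquad S=\lceil\log^3b\rceil,\qquad n=\Big\lfloor\frac{\sqrt b}{\log^6b}\Big\rfloor,\qquad g=\frac1{nS\log^4b}.$$
Use blocks of at most $n$ coordinates, and put $u_i=(x_i+1)/2$. Draw $\xi$ uniformly from $[0,1)$, and let $\tau_r=(r-\xi)/S$ for $1\le r\le S$. The *level* of $u_i$ is the number of $r$ with $\tau_r\le u_i$. It determines $u_i$ to within $1/S$.

Let $G$ be the sum over $r$ of the plateaus of $[\tau_r,1]$ with margin $g$. We make one $D$-probe of each block, using $G_i=(S+1)^{-i}G$ for its $i$th coordinate. These are valid probes, as in the proof of Theorem 1. By Lemma 2, they cost at most $8k/n$ range queries, all of which depend only on $\xi$.

Suppose that all coordinates of the batch lie in $[-R,R]$. With probability at least $1-nSg=1-\log^{-4}b$, no unknown of a given block lies in any interval $(\tau_r-g,\tau_r)$. In that case the outcome is within $2\varepsilon(g)$ of $\sum_i(S+1)^{-i}\,\mathrm{level}(u_i)$.

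We have $Dg=\Omega(n\log^3b)$, so $2\varepsilon(g)(S+1)^n<1/2$. Multiplying by $(S+1)^n$ and rounding therefore recovers all levels. This determines each $t_i$ in the block to within $8R/S$.

We clip all estimates to $[-R,R]$. Coordinates outside that range contribute $o(b^{-2})$, as in (6). Thus
$$\mathbf E(\hat t_i-t_i)^2\le(8R/S)^2+4R^2\log^{-4}b+o(b^{-2})=O(\log^{-2}b).$$
By (1), the accuracy averaged over $\xi$ is as claimed. Some fixed $\xi$ does at least as well. ∎

## 6 Related Work

**Data Pricing:** Koutris et al. [2] formalized arbitrage through query determinacy. Li et al. [3] priced noisy linear queries by their variance, and Wu et al. [4] relate query pricing and model pricing through the Blackwell order. The range-query product and its discount come from Zheng et al. [1]. We are not aware of later work on the number of Gaussian range queries needed to replace a multi-data query. In model extraction, Tramèr et al. [10] recover parameters from reported probabilities by solving a system of equations, using $d+1$ queries for a logistic model with $d+1$ parameters.

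**Nonlinear Measurements:** The closest mathematical work is that of Krieg, Novak and Ullrich [5]. They recover a vector in $\mathbb R^k$ to any precision from $\lceil\log k\rceil+1$ adaptive continuous measurements. We borrow their idea of first finding a family of separated cells that contains the unknown, and then reading the cell's label from one number. Their measurements are built from distances to arbitrary sets. They regard this class as too general to be realistic, and ask about convex or analytic measurements. A range query is analytic and log-concave in the mean, and it has only $2k$ parameters. Corollary 1 gives a polynomial saving within this narrow class, at inverse-polynomial precision. For noisy measurements, Krieg et al. [6] characterize the power of arbitrary functionals by entropy numbers. Theorem 2 is an instance of their counting bound, and Theorem 1 shows that range queries nearly attain it in our regime.

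**Coding Tools:** The line construction in Lemma 2 adapts the incidence-geometry codes with many disjoint recovery sets used by Fazeli, Vardy and Yaakobi [7] for private information retrieval. Listing a small set from its power sums is classical; see [9]. Our contributions are the reduction from range queries to polynomial probes and the recursive clearing procedure, which together make almost every reported digit useful, up to the factor $b^{o(1)}$.

## 7 Conclusion

We have determined the exchange rate between range queries and a multi-data query on a regular version. For large $b$ and $k\ge b^3$, it is $k/b^{1-o(1)}$, so the smallest safe discount factor is $b^{1-o(1)}/k$. Three questions remain open: whether the factor $2^{O(\sqrt{\log b})}$ is necessary, what the rate is when $b>k^{1/3}$, and whether fixed bundles can save substantially more than a factor $\sqrt b$.

## References

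[1] Z. Zheng, Y. Peng, F. Wu, S. Tang, and G. Chen. ARETE: On designing joint online pricing and reward sharing mechanisms for mobile data markets. *IEEE Transactions on Mobile Computing*. DOI 10.1109/TMC.2019.2900243.

[2] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, and D. Suciu. Query-based data pricing. *Journal of the ACM*, 62(5), 2015.

[3] C. Li, D. Y. Li, G. Miklau, and D. Suciu. A theory of pricing private data. arXiv:1208.5258.

[4] Y. Wu, Z. Jin, Y. Fu, J. Liu, and K. Ren. Arbitrage-free data pricing. arXiv:2606.10451.

[5] D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

[6] D. Krieg, E. Novak, L. Plaskota, and M. Ullrich. Noisy nonlinear information and entropy numbers. arXiv:2510.23213.

[7] A. Fazeli, A. Vardy, and E. Yaakobi. Codes for distributed PIR with low storage overhead. In *ISIT*, 2015.

[8] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8), 2010.

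[9] D. Eppstein and M. T. Goodrich. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Transactions on Knowledge and Data Engineering*, 23(2), 2011.

[10] F. Tramèr, F. Zhang, A. Juels, M. K. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. In *USENIX Security*, 2016.

[11] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
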